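\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FB}{\operatorname{FB}}
\newcommand{\GFT}{\operatorname{GFT}}
\newcommand{\GSOM}{\operatorname{GSOM}}
\newcommand{\GBOM}{\operatorname{GBOM}}
\newcommand{\GRO}{\operatorname{GRO}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\vct}[1]{\boldsymbol{#1}}

\title{One Agent at a Time: A Short Proof of the Tight
\(e\)-Approximation for Gains from Trade in Matching Markets}
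\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gains from trade (GFT) in finite matching markets with independent,
nonnegative, integrable values and costs and a downward-closed family of feasible
matchings. Bei, Wu, and Zhou proved that in these markets the Generalized
Random-Offerer (GRO) mechanism obtains a $1/e$ fraction of first-best GFT, and that
this constant is optimal for GRO. We give a shorter proof of their theorem under the
same assumptions. Their argument bounds a two-dimensional region for each edge and
then assembles posted prices into auxiliary auctions. We replace both steps by one
coupling, which rescales the quantiles of all agents at once and retains each
first-best trade with probability exactly $1/e$. The bound then separates over
agents, and their one-dimensional integral identity finishes the proof. Irregular
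distributions, atoms, and unbounded supports need no separate treatment. We also
shorten the verification of their tight example.
\end{abstract}

\section{Introduction}

In a two-sided market, a trade creates surplus equal to the buyer's value minus the
seller's cost. The total surplus of the executed trades is called the \emph{gains
from trade} (GFT), and the expected GFT of a fully informed planner is the
\emph{first best}. Myerson and Satterthwaite~\cite{MS83} showed that incentive,
participation, and budget constraints generally put the first best out of reach,
even with a single buyer and a single seller. One therefore asks what fraction of it
a simple mechanism can secure.

In bilateral trade with independent types, the standard candidate lets a randomly
chosen party make a take-it-or-leave-it offer. Deng et al.~\cite{DMSW22} proved that
this \emph{random-offerer mechanism} secures a constant fraction. Fei~\cite{Fei22}
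raised the fraction to $1/3.15$, Hartline and Wang~\cite{HW25} found a geometric
proof of that bound, and Jo~\cite{Jo26} reached $1/\pi$.

For \emph{matching markets}, Br\"ustle et al.~\cite{BCWZ17} defined the Generalized
Sellers-Offering and Buyers-Offering Mechanisms (GSOM and GBOM). Choosing between
them by a fair coin gives the \emph{Generalized Random-Offerer} (GRO) mechanism.
With independent types and downward-closed feasibility, Babaioff et
al.~\cite{BRTW26} showed that GRO obtains a $1/3.15$ fraction of the first best.
Bei, Wu, and Zhou~\cite{BWZ26} then identified its exact guarantee as $1/e$.

Both of these analyses pass through bilateral problems attached to individual
trades, and both must then combine the bilateral solutions into a truthful auction.
We show that the $1/e$ bound can be proved without either step.

\subsection{Our Results}

We give a new proof of the following theorem.

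\begin{theorem}[Bei, Wu, and Zhou~\cite{BWZ26}, informal]
In every finite matching market with independent, nonnegative, integrable types and
downward-closed feasibility, the expected GFT of GRO is at least $1/e$ times the
first best. No larger constant is valid for GRO on this class of markets.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:tight} are the formal statements. Both bounds
are proved here from the definition of the mechanism. The incentive and budget
properties of GRO play no part in those proofs; as in~\cite{BWZ26}, they are quoted
from~\cite{BCWZ17}.

\subsection{Technical overview}

The proof in~\cite{BWZ26} has three stages. It first describes, for each edge, the
two-dimensional region of quantiles on which the first best uses that edge. It next
contracts the region to compare its GFT with posted-price profits on its horizontal
and vertical sections. Finally, it assembles these prices into truthful auctions and
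invokes the one-sided optimality of GSOM and GBOM. The last stage requires a
stable-partner property, a measurable choice of prices, and randomization at atoms.

We keep the scale factors $e^{-h}$ and $e^{-(1-h)}$, the weights $1-h$ and $h$, and
the integral identity of~\cite[Lemma~3.8]{BWZ26}. The regions, section benchmarks,
and auxiliary auctions are no longer needed. The reason is that GSOM and GBOM
maximize virtual surplus \emph{at every profile}. We may therefore compare them with
any random feasible matching, whether or not it comes from a truthful auction.

\paragraph{Thinning the first best.}
Fix $h\in(0,1)$ and draw a profile of quantile ranks. Keep each buyer with
probability $e^{-h}$ and each seller with probability $e^{-(1-h)}$. Multiply the rank
of each kept agent by that same probability, and spread the ranks of the other agents
over the rest of the unit interval. The new profile has the original distribution.
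Each edge of the old first-best matching has both endpoints kept with probability
exactly $1/e$, and we use the surviving edges as the comparison matching.

\paragraph{One agent at a time.}
The survival probability is the same for all edges, so the resulting bound is a sum
over matched agents in which partners play no role. To see why each term is right,
take a smooth regular buyer whose value at rank $e^{-y}$ is $v(y)$. Her virtual value
is $v-v'$, and rescaling her rank moves $y$ to $y+h$. If GSOM has weight $1-h$ and
GBOM has weight $h$, her average contribution is
\[
  \int_0^1\bigl(v(y+h)-(1-h)v'(y+h)\bigr)\dd h
  =-\Bigl[(1-h)v(y+h)\Bigr]_{h=0}^{h=1}=v(y).
\]
For general distributions we make the same calculation after integrating over the
ranks at which she trades. Negating costs turns sellers into the same case.

\paragraph{Tightness.}
We use the construction of~\cite{BWZ26} with a different value for its deterministic
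edge. One-sided estimates suffice, and they follow from two exponential moments.

\subsection{Other related work}

\paragraph{Second-best guarantees.}
The second best is the largest expected GFT compatible with Bayesian incentive
compatibility, individual rationality, and budget balance. With independent types it
is at least half of the first best. This was shown for bilateral trade by Liu et
al.~\cite{LQRW26}, for downward-closed matching markets by Bei et al.~\cite{BLWZ26}
and by Liu, Qin, and Wang~\cite{LQW26}, and for additive multidimensional types with
finite supports by Bergemann et al.~\cite{BCWWX26}. These bounds concern the optimal
mechanism rather than GRO.

\paragraph{Technical connections.}
Our coupling is a form of the thinning step of Bergemann et
al.~\cite[Section~4 and Lemma~7.1]{BCWWX26}. They move types along Markov chains
derived from a dual solution, couple the moved profile with a draw from the prior,
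and retain the trades on which the two profiles agree. The allocation they thin
maximizes virtual surplus at the moved profile. We thin the first-best matching of
the \emph{unmoved} profile. This keeps a single threshold for each agent as $h$
varies, which is what the identity of~\cite{BWZ26} requires. Pricing at a rescaled
quantile goes back to~\cite{DMSW22,Fei22}, and coupled random contractions of buyer
and seller ranks appear in~\cite{BLWZ26}.

\section{Preliminaries}

\subsection{Model and notation}

A market has finite sets $B$ of buyers and $S$ of sellers, and a nonempty family
$\cF$ of matchings between them. The family is \emph{downward closed}: every subset
of a member is a member. The values $v_i\ge0$ and costs $c_j\ge0$ are mutually
independent, with known distributions and finite means. The GFT of a matching $M$ is
$\sum_{(i,j)\in M}(v_i-c_j)$. Let $M^*$ maximize it over $\cF$, and let $\FB$ be the
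expected maximum. Ties in all maximizations are broken by a fixed order on $\cF$. We
write $k\in M$ when $M$ matches agent $k$, and $z_+=\max\{z,0\}$.

Define the \emph{signed type} of a buyer to be $v_i$ and that of a seller to be
$-c_j$. We represent agent $k$'s signed type as $q_k(\rho_k)$, where the \emph{ranks}
$\rho_k$ are independent and uniform on $(0,1)$, and the quantile function
$q_k:(0,1)\to\mathbb R$ is nonincreasing, left-continuous, and integrable. Thus
\begin{equation}\label{eq:fb}
  \FB=\sum_{k\in B\cup S}\E\bigl[\1\{k\in M^*\}\,q_k(\rho_k)\bigr].
\end{equation}

\subsection{One-sided benchmarks}

\paragraph{Ironed virtual types.}
Let $R_k(x)=xq_k(x)$. Let $\overline R_k$ be its least concave majorant on $(0,1)$,
with left derivative $\overline R_k'$, and put
\[
  f_k(z):=\sup\{\overline R_k'(x):q_k(x)\le z\},
  \qquad
  \varphi_k(\rho):=f_k(q_k(\rho)),
\]
where $\sup\varnothing=-\infty$. A buyer's ironed virtual value is
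$\overline\phi_i(v)=f_i(v)$, and a seller's ironed virtual cost is
$\overline\psi_j(c)=-f_j(-c)$. These are the definitions of~\cite{BWZ26} in signed
notation. We need two standard properties of ironing~\cite{Mye81}, which
Appendix~\ref{app:iron} verifies for arbitrary distributions in our model.

\begin{lemma}[Ironing]\label{lem:iron}
For every agent $k$ and every $x\in(0,1)$,
\begin{enumerate}[label=(\roman*)]
  \item $\varphi_k(x)\le q_k(x)$; and
  \item $\varphi_k$ is integrable on $(0,x)$, with
  $\int_0^x\varphi_k(\rho)\dd\rho\ge xq_k(x)$.
\end{enumerate}
\end{lemma}

\paragraph{GSOM and GBOM.}
Over $M\in\cF$, GSOM maximizes $\sum_{(i,j)\in M}(\overline\phi_i(v_i)-c_j)$ and GBOM
maximizes $\sum_{(i,j)\in M}(v_i-\overline\psi_j(c_j))$. Denote the expected values
of these \emph{virtual surpluses} by
\[
  W_S:=\E\max_{M\in\cF}\sum_{(i,j)\in M}\bigl(\varphi_i(\rho_i)+q_j(\rho_j)\bigr),
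  \qquad
  W_B:=\E\max_{M\in\cF}\sum_{(i,j)\in M}\bigl(q_i(\rho_i)+\varphi_j(\rho_j)\bigr).
\]
By Lemma~\ref{lem:iron}(i), the virtual surplus of a matching never exceeds its GFT.
As GRO runs each mechanism with probability $1/2$,
\begin{equation}\label{eq:gft}
  \E[\GFT(\GRO)]\ge\tfrac12(W_S+W_B).
\end{equation}
By Myerson's payment identity, $W_S$ and $W_B$ are the one-sided profits called
$\Pi_S(\GSOM)$ and $\Pi_B(\GBOM)$ in~\cite{BWZ26}. Our proofs do not use this
interpretation.

Both mechanisms use threshold payments. A matched buyer pays the infimum of the
nonnegative reports that would leave her matched, a matched seller receives the
supremum of such reports, and other agents have no transfers.

\begin{proposition}[Br\"ustle et al.~\cite{BCWZ17}]\label{prop:ic}
With these payments, GSOM and GBOM are dominant-strategy incentive compatible (DSIC)
and ex-post individually rational (IR). They are also ex-ante weakly budget balanced
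(WBB): in expectation, the buyers pay at least as much as the sellers receive.
\end{proposition}

\section{An \texorpdfstring{$e$}{e}-Approximation by Thinning}

\begin{theorem}[Main theorem]\label{thm:main}
In every finite matching market with mutually independent, nonnegative types of
finite mean and a downward-closed family of feasible matchings,
\begin{equation}\label{eq:main}
  \E[\GFT(\GRO)]\ \ge\ \frac{W_S+W_B}{2}\ \ge\ \frac{\FB}{e}.
\end{equation}
In addition, GRO is DSIC, ex-post IR, and ex-ante WBB.
\end{theorem}

The first inequality is~\eqref{eq:gft}. The last sentence follows from
Proposition~\ref{prop:ic}, because GRO's coin does not depend on the reports. For the
second inequality, Section~\ref{sec:thin} bounds the virtual surpluses by a sum over
agents. Section~\ref{sec:agent} states a bound for one agent and deduces the theorem,
and Section~\ref{sec:agent-proof} proves that bound.

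\subsection{Thinning the first-best matching}\label{sec:thin}

Given $h\in(0,1)$, set $h_k:=h$ for buyers and $h_k:=1-h$ for sellers, and let
$\theta_k:=e^{-h_k}$. Throughout, $M^*$ is the first-best matching at the original
ranks $\vct\rho$, so it does not depend on $h$.

\begin{lemma}[Thinning]\label{lem:thin}
For every $h\in(0,1)$,
\[
  e\bigl((1-h)W_S+hW_B\bigr)\ge
  \sum_{k\in B\cup S}\E\Bigl[\1\{k\in M^*\}
  \bigl((1-h_k)\varphi_k(\theta_k\rho_k)+h_kq_k(\theta_k\rho_k)\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
\emph{Keep} each agent $k$ with probability $\theta_k$, independently of the other
agents and of $\vct\rho$, and define
\[
  \rho_k':=
  \begin{cases}
    \theta_k\rho_k,&\text{if $k$ is kept},\\
    \theta_k+(1-\theta_k)\rho_k,&\text{otherwise}.
  \end{cases}
\]
The $\rho_k'$ are again independent and uniform on $(0,1)$. Let $M'$ consist of the
edges of $M^*$ whose endpoints are both kept. Downward closedness gives $M'\in\cF$,
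so $M'$ is a candidate in the maximum defining $W_S$ at the ranks $\vct\rho'$.
Conditional on $\vct\rho$, each edge $(i,j)\in M^*$ lies in $M'$ with probability
$\theta_i\theta_j=1/e$. Therefore
\[
  W_S\ge\E\sum_{(i,j)\in M'}\bigl(\varphi_i(\rho_i')+q_j(\rho_j')\bigr)
  =\frac1e\,\E\sum_{(i,j)\in M^*}
  \bigl(\varphi_i(\theta_i\rho_i)+q_j(\theta_j\rho_j)\bigr).
\]
The terms may be negative, but they are integrable by Lemma~\ref{lem:iron}(ii), since
$\theta_k<1$. In the same way,
\[
  W_B\ge\frac1e\,\E\sum_{(i,j)\in M^*}
  \bigl(q_i(\theta_i\rho_i)+\varphi_j(\theta_j\rho_j)\bigr).
\]
Add the two bounds with weights $1-h$ and $h$, and group the terms by agent.
\end{proof}

\subsection{From a one-agent bound to the approximation guarantee}\label{sec:agent}

For $h\in(0,1)$ and $t\in[0,1]$, let
\[
  C_k(h,t):=\int_0^t
  \bigl((1-h)\varphi_k(e^{-h}\rho)+hq_k(e^{-h}\rho)\bigr)\dd\rho.
\]
By Lemma~\ref{lem:iron}(i), $C_k$ is bounded above by the constant $e\int_0^1|q_k|$.

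\begin{lemma}[One-agent bound]\label{lem:agent}
For every agent $k$ and every $t\in[0,1]$,
\[
  \int_0^1C_k(h,t)\dd h\ge\int_0^tq_k(\rho)\dd\rho.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an agent $k$ and the ranks of everyone else. Increasing her signed type adds the
same amount to the GFT of every matching that contains her and leaves the other
matchings unchanged. So if $M^*$ matches her before the increase, it also does so
afterward. The ranks $\rho_k$ at which $k\in M^*$ thus form an initial interval of
$(0,1)$. Let $T_k\in[0,1]$ be its length, a measurable function of the other ranks.

Integrating over $\rho_k$ first, we can rewrite Lemma~\ref{lem:thin} as
\[
  e\bigl((1-h)W_S+hW_B\bigr)\ge\sum_k\E\bigl[C_k(h_k,T_k)\bigr].
\]
Now average over a uniform $h\in(0,1)$, and note that every $h_k$ is then uniform.
Since $C_k$ is bounded above, Tonelli's theorem lets us average inside the
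expectation. Lemma~\ref{lem:agent} and~\eqref{eq:fb} give
\[
  \frac e2(W_S+W_B)
  \ge\sum_k\E\int_0^1C_k(h,T_k)\dd h
  \ge\sum_k\E\int_0^{T_k}q_k(\rho)\dd\rho
  =\FB.\qedhere
\]
\end{proof}

\subsection{Proof of the one-agent bound}\label{sec:agent-proof}

The derivative below is the one behind the exponential scale identity
of~\cite[Lemma~3.8]{BWZ26}.

\begin{proof}[Proof of Lemma~\ref{lem:agent}]
Assume $t>0$, as both sides vanish otherwise, and put $U(x):=\int_0^xq_k$.
Substitute $x=e^{-h}\rho$ in the definition of $C_k$ and apply
Lemma~\ref{lem:iron}(ii) at $e^{-h}t$. For almost every $h$, this yields
\[
  C_k(h,t)\ \ge\ (1-h)\,t\,q_k(e^{-h}t)+he^{h}U(e^{-h}t)
  \ =\ -\frac{\mathrm d}{\mathrm dh}\Bigl[(1-h)e^{h}U(e^{-h}t)\Bigr].
\]
The bracket is absolutely continuous on $[0,1]$, because $U$ is absolutely continuous
and $h\mapsto e^{-h}t$ is smooth and monotone. It equals $U(t)$ at $h=0$ and zero at
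$h=1$. Integrating over $h$ proves the lemma.
\end{proof}

\section{Tightness of the \texorpdfstring{$e$}{e}-Approximation}

The markets in this section are those of~\cite[Section~4]{BWZ26}, up to the value of
one deterministic buyer. Every curve $R_k$ in them is concave, so all type
distributions are regular and no ironing occurs.

\begin{theorem}[Tightness]\label{thm:tight}
For each $\varepsilon>0$, some market covered by Theorem~\ref{thm:main} has $\FB>0$
and the following properties:
\begin{enumerate}[label=(\roman*)]
  \item all values and costs have regular distributions on $[0,1]$;
  \item no two trading edges share an agent;
  \item $\cF$ is defined by one knapsack constraint; and
  \item $\frac12(W_S+W_B)\le\E[\GFT(\GRO)]\le(1/e+\varepsilon)\FB$.
\end{enumerate}
\end{theorem}

We first find a single edge whose expected virtual surplus is about $1/e$ of its
expected GFT. We then let many copies of it compete with a deterministic edge.

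\subsection{A single capped-exponential edge}

Fix $L\ge1$. Let $Z,Z'$ be independent copies of $\min\{X,L\}$, where
$X\sim\operatorname{Exp}(1)$. The buyer has value $Z$ and the seller has cost $L-Z'$.
The buyer's curve is $R(x)=\min\{Lx,-x\ln x\}$ and the seller's is $R(x)-Lx$. Both
are concave. Differentiating shows that the virtual value is $\phi(Z)$ and the
virtual cost is $L-\phi(Z')$, where $\phi(z)=z-1$ for $z<L$ and $\phi(L)=L$.

\begin{lemma}\label{lem:edge}
This edge satisfies $\E(Z+Z'-L)_+=Le^{-L}$ and
\[
  \E\bigl(Z+\phi(Z')-L\bigr)_+=\E\bigl(\phi(Z)+Z'-L\bigr)_+\le(L/e+1)e^{-L}.
\]
\end{lemma}

\begin{proof}
For $a\le L$, integrating the tail of $Z'$ gives $\E(a+Z'-L)_+=e^{-L}(e^a-1)_+$. The
variable $Z$ has density $e^{-z}$ on $(0,L)$ and mass $e^{-L}$ at $L$, so
$\E e^{Z}=L+1$ and $\E e^{\phi(Z)}=L/e+1$. Take $a=Z$ for the first claim, and
$a=\phi(Z)$ with $(e^a-1)_+\le e^a$ for the inequality. The remaining equality holds
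by symmetry.
\end{proof}

\subsection{Adding a knapsack constraint}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Put $d:=(L/e+2)e^{-L}$. Take $N$ independent, disjoint copies of the edge above, each
of weight $1$. Add a further disjoint edge of weight $N$, with deterministic value
$Nd$ and cost $0$. A set of edges is feasible if its weight is at most $N$. Since all
profitable copies can trade together, Lemma~\ref{lem:edge} gives $\FB\ge NLe^{-L}$.

Consider either GSOM or GBOM. The deterministic edge has virtual surplus $Nd$. The
best set of copies has virtual surplus equal to a sum of $N$ bounded i.i.d.\
variables, whose common mean is less than $d$ by Lemma~\ref{lem:edge}. By the law of
large numbers, the mechanism selects the deterministic edge alone with probability
$1-o(1)$ as $N\to\infty$ with $L$ fixed. In any other outcome its GFT is at most
$NL$. Hence
\[
  \frac{\E[\GFT(\GRO)]}{\FB}\le\frac{d+L\cdot o(1)}{Le^{-L}}
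  =\frac1e+\frac2L+o(1).
\]
Choose $L>2/\varepsilon$ and then $N$ large. Together with~\eqref{eq:gft}, this gives
(iv). Dividing all types by $\max\{L,Nd\}$ places them in $[0,1]$ without affecting
regularity, allocations, or ratios.
\end{proof}

\section{Conclusion}

The $1/e$ guarantee for GRO follows from one coupling and one derivative.
Independence and downward closedness make the thinned matching a valid comparison.
The only further property of the first best that we use is that a matched agent
remains matched when her type improves.

The tight example relies on a knapsack constraint, and our argument does not
determine the guarantee for unconstrained bipartite matching or for bilateral trade.
See~\cite{Jo26,SC26} for hard bilateral instances.

\appendix

\section{The two ironing inequalities}\label{app:iron}

\begin{proof}[Proof of Lemma~\ref{lem:iron}]
We omit the index $k$. Since $q$ is nonincreasing, $U(x)=\int_0^xq$ is a concave
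majorant of $R$. Thus $\overline R$ is finite and $\overline R(0+)\le0$.

(i) Fix $0<s<x<1$. The function $R(y)-q(s)y=y(q(y)-q(s))$ is nonnegative for $y\le s$
and nonpositive for $y\ge s$. Its supremum $m$, which is finite, is therefore
approached on $(0,s]$. The line $q(s)y+m$ majorizes $R$ and hence $\overline R$. So
the concave function $\overline R(y)-q(s)y$ also has supremum $m$ and approaches it
on $(0,s]$. It must then be nonincreasing on $[s,1)$, which gives
$\overline R'(x)\le q(s)$. Letting $s\uparrow x$ yields $\overline R'(x)\le q(x)$. As
this holds for every $x$, the definition of $f$ gives $f(z)\le z$, and so
$\varphi\le q$.

(ii) The definition of $f$ also gives $\varphi\ge\overline R'$. On $(0,x)$, the
monotone function $\varphi$ therefore lies between the constant $\overline R'(x)$ and
the integrable function $q$. It is thus integrable there, and
\[
  \int_0^x\varphi\ \ge\ \int_0^x\overline R'
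  \ =\ \overline R(x)-\overline R(0+)\ \ge\ R(x)=xq(x).\qedhere
\]
\end{proof}

\end{document}
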